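# Friedkin-Johnsen Model With Diminishing Competition Minimizes Worst-Case Travel to Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far an agent must travel to reach consensus on a fixed, strongly connected directed network. We study the Friedkin-Johnsen (FJ) model with uniform diminishing competition $\lambda_t=c/(t+c)$. For $c\ge3$, we prove that the total distance traveled by an agent with Perron weight $p$ is at most $\Phi(p)$ times the spread of the initial states, where $\Phi(p)=\frac12\big(1+\ln\frac1{2p}\big)$ for $p\le\frac12$ and $\Phi(p)=1-p$ otherwise. For every $p$, this is exactly the best worst-case guarantee among all protocols that depend continuously on the weights and converge to the DeGroot limit. For $N$ agents with doubly stochastic weights, the bound is $\frac12\ln N+O(1)$, whereas the DeGroot model can travel a distance linear in $N$. The optimal order is attained for every $c>1$, while for $c\le1$ the travel is unbounded already with two agents. Finally, no uniform competition schedule combines logarithmic travel with a convergence rate $o(1/t)$.

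## I. Introduction

The DeGroot model [1] and the Friedkin-Johnsen (FJ) model [2] both describe agents that repeatedly average the states of their neighbors. In the FJ model, each agent also gives some weight, called stubbornness or competition, to its own initial state. This weight has been used as a design parameter to protect consensus from misbehaving agents [4], [5]. Ballotta, Vékássy, Gil, and Yemini [3] showed that a competition that is uniform across agents and vanishes over time preserves the DeGroot consensus, at the price of slower convergence. They also suggested that it could damp oscillations and so spare physical components, but did not quantify this benefit.

The natural measure of such wear is the total distance traveled by an agent. This raises two questions. How much travel does diminishing competition save, and can any other protocol save more?

Related quantities have been studied for other dynamics. Chazelle [6] introduced the total and kinetic $s$-energies of averaging systems; for $s=1$, the latter is the travel summed over the agents. The energy bounds in [6], [7] allow time-varying graphs, but they require bidirectional links, are at least polynomial in the number of agents in general, and diverge as the smallest weight tends to zero. Gupta, Balakrishnan, and Ramdas [8] showed that gradient descent on quadratics in dimension $N$ has worst-case Euclidean path length of order $\sqrt N$ times the initial distance. This covers the stacked DeGroot trajectory with symmetric positive semidefinite weights. In ergodic theory, dimension-free $L^p$ bounds hold for the $q$-variation of ergodic averages with $q>2$; see [9] and its references. Travel is the case $q=1$, which those results do not reach. We are not aware of an earlier logarithmic bound for individual agents, or of a protocol proved to minimize worst-case travel.

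#### Contribution

We consider fixed, strongly connected directed networks and the schedules $\lambda_t=c/(t+c)$. Our contribution has three parts.

First, we show that the influence of each agent on any other, relative to the latter's self-influence, grows monotonically on all networks if and only if $c\ge3$. In that case, travel is bounded by an explicit logarithmic function of the agent's own Perron weight. The bound involves neither the size of the network nor its mixing time or smallest weight.

Second, we prove that no protocol that is continuous in the weights and converges to the DeGroot limit has a better worst-case bound, even if it is nonlinear or uses memory. Thus, the schedule $\lambda_t=3/(t+3)$, which needs no knowledge of the network, is exactly minimax optimal in this class.

Third, we show that the optimal order of travel is attained if and only if $c>1$, and that logarithmic travel rules out a rate $o(1/t)$ for any uniform schedule. In particular, the exponential and hyperbolic schedules simulated in [3] both lack a logarithmic guarantee.

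## II. Setup

### A. Notation and Mathematical Preliminaries

We write $\mathbf 1$ for the vector of ones, $e_i$ for the $i$th basis vector, and $\operatorname{osc}(x)\doteq\max_jx^j-\min_jx^j$ for the spread of $x$. The norm $\|M\|$ of a matrix is its largest absolute row sum. The cyclic shift $S$ is given by $(Sx)^j=x^{j+1}$, with indices modulo $N$.

For real $\alpha$, the Cesàro numbers [12] are defined by $\sum_{n\ge0}A_n^\alpha z^n=(1-z)^{-\alpha-1}$. They satisfy $A_n^\alpha=O(n^\alpha)$. For $\alpha>-1$, they are positive and $A_n^\alpha\sim n^\alpha/\Gamma(\alpha+1)$. For $\alpha>0$,

$$A_{n-1}^\alpha=\frac{n}{n+\alpha}A_n^\alpha,\qquad A_n^{\alpha-1}=\frac{\alpha}{n+\alpha}A_n^\alpha,\qquad \sum_{k=0}^nA_k^{\alpha-1}=A_n^\alpha. \tag{1}$$

### B. System Model

There are $N\ge2$ agents, and agent $i$ has state $x_t^i\in\mathbb R$ at time $t$. A *network* is an irreducible row-stochastic matrix $W$ with positive diagonal. Its Perron vector $v>0$ satisfies $v^\top W=v^\top$ and $v^\top\mathbf 1=1$. The DeGroot model $x_{t+1}=Wx_t$ converges to the nominal consensus $x_{\rm ss}\mathbf 1$, where $x_{\rm ss}\doteq v^\top x_0$.

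The *travel* of agent $i$ is

$$D_i\doteq\sum_{t\ge0}\big|x_{t+1}^i-x_t^i\big|.$$

Ratios $D_i/\operatorname{osc}(x_0)$ always refer to nonconstant $x_0$.

### C. FJ Model With Hyperbolic Competition

The protocol of [3], with uniform competition $\lambda_t\in[0,1]$, is

$$x_{t+1}=(1-\lambda_t)Wx_t+\lambda_tx_0. \tag{FJ}$$

It is also the Halpern iteration [10] of the map $x\mapsto Wx$. We focus on the schedules

$$\lambda_t=\frac{c}{t+c},\qquad c>0. \tag{2}$$

The hyperbolic schedule of [3] is the case $c=1$. Under (2), we have $x_1=x_0$, and induction using (1) gives

$$x_{n+1}=C_n^cx_0,\qquad C_n^c\doteq\frac1{A_n^c}\sum_{k=0}^nA_{n-k}^{c-1}W^k. \tag{3}$$

Hence, (FJ) computes the Cesàro means of order $c$ of the DeGroot trajectory, as is well known for $c=1$ [11]. The matrices $C_n^c$ are stochastic and converge to $\mathbf 1v^\top$.

## III. Travel Analysis

Section III-A bounds the travel for $c\ge3$, and Section III-B shows that the bound is optimal. Section III-C treats all $c>1$ and the convergence rate. Section III-D shows what fails when competition vanishes too fast.

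### A. Monotone Influence and Travel

The entry $(C_n^c)_{ij}$ is the influence of the initial state of $j$ on the current state of $i$. It may rise and fall over time. Normalizing by self-influence removes this behavior.

**Lemma 1 (Monotone influence).** Let $c>0$. The ratios

$$h_n^{ij}\doteq\frac{(C_n^c)_{ij}}{(C_n^c)_{ii}}$$

are nondecreasing in $n$ for all networks and all $i,j$ if and only if $c\ge3$.

*Proof.* See Appendix A. ∎

The ratio $h_n^{ij}$ tends to $v_j/v_i$, so Lemma 1 is a monotone form of the ratio limit theorem for Markov chains [13]. Its proof shows that the threefold partial sums of return probabilities are always log-concave. Shape properties of the renewal function itself are known under hypotheses on the return time, such as a decreasing failure rate [14]. Here no such hypothesis is needed.

Define the decreasing function

$$\Phi(p)\doteq\begin{cases}\dfrac12\Big(1+\ln\dfrac1{2p}\Big),&0<p\le\frac12,\\[2mm]1-p,&\frac12\le p\le1.\end{cases}$$

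**Theorem 1 (Travel of protocol (FJ)).** Let the agents run (FJ) with schedule (2) and $c\ge3$. For every network, initial state, and agent $i$,

$$D_i\le\Phi(v_i)\operatorname{osc}(x_0).$$

In particular, if $W$ is doubly stochastic, then $D_i\le\frac12\big(1+\ln\frac N2\big)\operatorname{osc}(x_0)$.

*Proof.* See Appendix B. ∎

An agent with at least half of the Perron weight may have to move by $(1-v_i)\operatorname{osc}(x_0)$ just to get from its initial state to the consensus. For such an agent, the transient adds nothing to the worst case.

**Remark 1 (Vector states).** If the states lie in any normed space, the same proof bounds the length of the path of agent $i$ by $\ln(1/v_i)\max_{j,k}\|x_0^j-x_0^k\|$.

### B. Optimality

A *protocol* assigns a trajectory $x_t(W,x_0)$, starting at $x_0$, to every size $N$, every initial state, and every stochastic matrix $W$ with positive diagonal, possibly reducible. We call it *regular* if

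1. $x_t(W,x_0)$ is continuous in $W$ for every $t$ and $x_0$;
2. $\lim_{t\to\infty}x_t(W,x_0)=\lim_{t\to\infty}W^tx_0$ for every $W$ and $x_0$.

A regular protocol may be nonlinear, use memory, or be centralized. The DeGroot model is regular. So is (FJ) whenever $\lambda_t\to0$, because $x_t$ is a convex combination of the vectors $W^kx_0$ in which the weight of each fixed $k<t$ is at most $\lambda_{t-1-k}$.

Some restriction of this kind is needed. An agent that is told the limit could reach it in one jump, but the limit is discontinuous in $W$ where a link disappears.

**Theorem 2 (Lower bounds for regular protocols).** Fix a regular protocol, $p\in(0,1)$, and $N\ge2$. The supremum of $D_1/\operatorname{osc}(x_0)$ over initial states and networks is at least

1. $\Phi(p)$, over networks of any size with $v_1=p$;
2. $\Phi(1/N)-\frac1{24}$, over symmetric networks with $N$ agents;
3. $\frac14\min\{N-1,\ln(1/p)\}$, over networks with $N$ agents and $v_1=p$.

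These bounds hold even if the communication graph is required to be an undirected path.

*Proof.* See Appendix C. ∎

Theorems 1 and 2 together give, for every $p\in(0,1)$,

$$\min_{\text{regular protocols}}\ \ \sup_{W:\,v_1=p}\ \sup_{x_0}\ \frac{D_1}{\operatorname{osc}(x_0)}=\Phi(p).$$

The minimum is attained for all $p$ at once by (FJ) with $\lambda_t=3/(t+3)$. On doubly stochastic networks of any given size, this schedule is optimal up to an additive $1/24$.

### C. Other Hyperbolic Schedules and Convergence Rate

Monotone influence fails for $c<3$, but the optimal order of travel persists for all $c>1$. The next result also gives a bound that holds however small $v_i$ is.

**Theorem 3 (Optimal order).** Let the agents run (FJ) with schedule (2) and $c>1$. For every network, initial state, and agent $i$,

$$D_i\le\frac{72c^2}{\min\{1,c-1\}}\,\min\Big\{N-1,\ln\frac1{v_i}\Big\}\operatorname{osc}(x_0).$$

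*Proof.* See Appendix D. ∎

By Theorem 2, the joint dependence on $N$ and $v_i$ is optimal up to a factor depending only on $c$. These schedules converge at rate $O(1/t)$, the same order as for $c=1$.

**Proposition 1.** Let $c\ge1$, and let $g$ solve $(I-W)g=x_0-x_{\rm ss}\mathbf 1$. Under (FJ) with schedule (2),

$$\|x_{t+1}-x_{\rm ss}\mathbf 1\|_\infty\le\frac{c}{t+c}\operatorname{osc}(g)\qquad\forall t\ge0.$$

*Proof.* See Appendix E. ∎

### D. Insufficient Competition: Negative Results

**Proposition 2.** The following hold.

1. Let $N\ge3$, $a\in(0,1)$, and $W=(1-a)I+aS$. Under the DeGroot model, $D_i\ge\frac N{8\pi}\operatorname{osc}(x_0)$ for some nonconstant $x_0$ and some $i$.
2. Let $\limsup_tt\lambda_t<\beta<1$. There is $\kappa>0$ such that, for every $N\ge2$, protocol (FJ) has $D_1\ge\kappa N^{1-\beta}\operatorname{osc}(x_0)$ for some doubly stochastic network and some nonconstant $x_0$.
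3. Under (2) with $c\le1$, the ratio $D_1/\operatorname{osc}(x_0)$ is unbounded over symmetric networks with two agents.
4. Under (2) with $c<2$, this ratio exceeds $\Phi(1/2)$ for some symmetric network with two agents and some $x_0$.

*Proof.* See Appendix F. ∎

Statement 1 holds for every step size $a$, so merely slowing down the DeGroot model does not give logarithmic travel. Statement 3 shows that the condition $c>1$ in Theorem 3 is sharp.

**Remark 2 (The rate $1/t$ is unavoidable).** Let $\varepsilon_t\doteq\|x_t-x_{\rm ss}\mathbf 1\|_\infty$. Subtracting $x_{\rm ss}\mathbf 1$ from both sides of (FJ) gives $\lambda_t\varepsilon_0\le\varepsilon_t+\varepsilon_{t+1}$. Suppose that a schedule guarantees travel $O(\ln N)\operatorname{osc}(x_0)$ on doubly stochastic networks. By statement 2, it has $\limsup_tt\lambda_t\ge1$. Hence $\limsup_tt\,\varepsilon_t\ge\varepsilon_0/2$ on every network.

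## IV. Numerical Examples

Let two agents start from $x_0=(1,0)^\top$, in the limiting case $W=S$ where they listen only to each other. Formula (3) gives the following states of agent 1.

| | $x_1^1$ | $x_2^1$ | $x_3^1$ | $x_4^1$ | $x_5^1$ | $D_1$ |
|---|---|---|---|---|---|---|
| $c=1$ | $1$ | $1/2$ | $2/3$ | $1/2$ | $3/5$ | $\infty$ |
| $c=3$ | $1$ | $3/4$ | $7/10$ | $13/20$ | $22/35$ | $1/2$ |

Both trajectories converge to $1/2$ at rate $O(1/t)$, but only the second has finite length.

The next table evaluates our bounds for doubly stochastic networks, per unit of initial spread.

| $N$ | $10^2$ | $10^4$ | $10^6$ |
|---|---|---|---|
| (FJ) with $c=3$, any network: at most | $2.46$ | $4.76$ | $7.07$ |
| Any regular protocol, worst case: at least | $2.41$ | $4.71$ | $7.01$ |
| DeGroot, directed ring, worst case: at least | $3.97$ | $397$ | $39{,}788$ |

## V. Conclusion

On fixed, strongly connected networks, the FJ model with uniform competition $c/(t+c)$ and $c\ge3$ attains the smallest worst-case travel of any regular protocol, for every Perron weight. The order of travel is optimal exactly when $c>1$. The exact bound $\Phi$ fails for $c<2$, and we do not know whether it holds for $2\le c<3$. Time-varying networks and non-uniform competition also remain open.

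## Appendix: Proofs of Results

Formula (3) holds for every stochastic matrix, and each $x_t$ generated by (FJ) is continuous in $W$. Thus, a strict inequality that involves finitely many steps and holds for $W=S$ also holds for the doubly stochastic network $\epsilon I+(1-\epsilon)S$ with small $\epsilon>0$. We may therefore use $S$ in counterexamples.

### A. Proof of Lemma 1

Fix $i$, and let $X_k$ be the Markov chain with transition matrix $W$ started at $i$. Let $u_n\doteq(W^n)_{ii}$ and $u(z)\doteq\sum_nu_nz^n$. For real $\alpha$, define

$$s_n^\alpha\doteq\sum_{k=0}^nA_k^{\alpha-1}u_{n-k},$$

with $s_n^\alpha=0$ for $n<0$. This sequence has generating function $(1-z)^{-\alpha}u(z)$, so $s_n^\alpha-s_{n-1}^\alpha=s_n^{\alpha-1}$. Applying this identity twice gives

$$(s_{n-1}^c)^2-s_n^cs_{n-2}^c=(s_n^{c-1})^2-s_n^cs_n^{c-2}. \tag{4}$$

Let $\ell_k^j\doteq\mathbb P(X_k=j,\ X_m\ne i\text{ for }1\le m\le k)$. Decomposing at the last visit to $i$ [13] gives

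$$(W^n)_{ij}=\sum_{k=0}^n\ell_k^ju_{n-k}. \tag{5}$$

By (3) and (5),

$$h_n^{ij}=\sum_{k\ge0}\ell_k^j\,\frac{s_{n-k}^c}{s_n^c}. \tag{6}$$

*Sufficiency.* Let $c\ge3$. We show that (4) is nonnegative. Define

$$G_n^\alpha\doteq\alpha s_n^\alpha-(n+\alpha)s_n^{\alpha-1}.$$

The generating function of $\alpha(s_n^\alpha-s_n^{\alpha-1})$ is $\alpha z(1-z)^{-\alpha}u(z)$, and that of $ns_n^{\alpha-1}$ is $z\frac{d}{dz}[(1-z)^{1-\alpha}u(z)]$. Hence

$$\sum_{n\ge0}G_n^\alpha z^n=z(1-z)^{-\alpha}\big[u(z)-(1-z)u'(z)\big]. \tag{7}$$

Let $U_n\doteq s_n^1$, the expected number of visits to $i$ at times $0,\dots,n$. By the strong Markov property at the first visit, any $l+1$ consecutive times contain at most $U_l$ visits in expectation. Thus $U_{k+l+1}\le U_k+U_l$, and

$$G_n^2=2\sum_{k=0}^nU_k-(n+2)U_n=\sum_{k=0}^{n-1}\big(U_k+U_{n-1-k}-U_n\big)\ge0.$$

For $\alpha\ge2$, the series (7) is the series for $\alpha=2$ multiplied by $(1-z)^{2-\alpha}$, which has nonnegative coefficients. Hence $G_n^\alpha\ge0$. Taking $\alpha=c-1$ gives

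$$s_n^{c-2}\le\frac{c-1}{n+c-1}\,s_n^{c-1}.$$

Also, (1) gives $A_k^{c-1}\le\frac{n+c-1}{c-1}A_k^{c-2}$ for $k\le n$. Therefore

$$s_n^c\le\frac{n+c-1}{c-1}\,s_n^{c-1}.$$

Multiplying the last two inequalities shows that (4) is nonnegative. Since $s_n^c>0$ for $n\ge0$, the ratio $s_{n-1}^c/s_n^c$ is nondecreasing in $n$. The ratio $s_{n-k}^c/s_n^c$ is zero for $n<k$ and is a product of $k$ such ratios for $n\ge k$, so it is also nondecreasing. The claim follows from (6).

*Necessity.* Let $1<c<3$, $W=S$, and $j=i+1$. Then $h_n^{ij}=s_{n-1}^c/s_n^c$ and $s_N^\alpha=A_N^{\alpha-1}+1$. As $N\to\infty$,

$$s_N^cs_N^{c-2}\sim\frac{N^{c-1}}{\Gamma(c)},\qquad(s_N^{c-1})^2=O(1+N^{2c-4})=o(N^{c-1}).$$

For large $N$, (4) is therefore negative at $n=N$, which means $h_N^{ij}<h_{N-1}^{ij}$.

For $c\le1$, monotonicity on all networks would imply the bound of Theorem 1, because Appendix B uses the condition $c\ge3$ only through this monotonicity. That bound contradicts statement 3 of Proposition 2, which is proved independently.

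### B. Proof of Theorem 1

The partial sums of $D_i$ are convex, even, positively homogeneous functions of $x_0$, and they are unchanged by adding multiples of $\mathbf 1$. It therefore suffices to prove $D_i\le2\Phi(v_i)$ when $x_0\in\{-1,1\}^N$ and $x_0^i=1$.

Let $h_n\doteq(h_n^{ij})_j$ and $H_n\doteq\mathbf 1^\top h_n=1/(C_n^c)_{ii}$. By Lemma 1, $h_n$ is entrywise nondecreasing, and $H_n$ is nondecreasing from $H_0=1$ to its limit $1/v_i$. If $H_n=H_{n-1}$, then $h_n=h_{n-1}$.

Interpolate linearly to obtain $h(\xi)$ with $h(H_n)=h_n$. Then $\mathbf 1^\top h(\xi)=\xi$, the $i$th entry of $h(\xi)$ is $1$, and $h'(\xi)$ is a stochastic vector away from the breakpoints. Define

$$y(\xi)\doteq\frac{h(\xi)^\top x_0}{\xi},\qquad w(\xi)\doteq h'(\xi)^\top x_0.$$

Both take values in $[-1,1]$. Moreover, $y(H_n)=x_{n+1}^i$ and

$$y'=\frac{w-y}{\xi}. \tag{8}$$

Since $(1-w)(1+y)\ge0$ and $(1+w)(1-y)\ge0$, we have

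$$|w-y|\le1-wy=1-y^2-y(w-y).$$

Dividing by $\xi$ gives

$$|y'|\le\frac{1-y^2}{\xi}-yy'. \tag{9}$$

The entries of $h(\xi)$ other than the $i$th sum to $\xi-1$, so $y(\xi)\ge2/\xi-1$. Hence $|y(\xi)|\ge b(\xi)\doteq\max\{2/\xi-1,0\}$. Integrating (9) up to $H=H_n$, with $y(1)=1$, yields

$$\sum_{t=0}^n|x_{t+1}^i-x_t^i|\le\int_1^H|y'|\,d\xi\le\int_1^H\frac{1-b(\xi)^2}{\xi}\,d\xi+\frac{1-b(H)^2}2.$$

For $H\le2$, the right-hand side is

$$\Big(2-\frac4H+\frac2{H^2}\Big)+\Big(\frac2H-\frac2{H^2}\Big)=2-\frac2H.$$

For $H\ge2$, it is $\frac12+\ln\frac H2+\frac12$. In both cases it equals $2\Phi(1/H)\le2\Phi(v_i)$. Letting $n\to\infty$ proves the theorem.

For Remark 1, note that (8) also holds for vector states, with $w$ and $y$ in the convex hull of the initial states. Thus $\|y'\|\le\max_{j,k}\|x_0^j-x_0^k\|/\xi$, and we integrate up to $1/v_i$.

### C. Proof of Theorem 2

We attach the agents one at a time through increasingly weak links. Constructions that join groups in stages also appear in the energy lower bounds of [7], for time-varying graphs.

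Fix $x_0$ and positive masses $m_1,\dots,m_N$ with sum $1$. Let

$$M_k\doteq\sum_{j\le k}m_j,\qquad a_k\doteq\frac1{M_k}\sum_{j\le k}m_jx_0^j.$$

We claim that, over path networks with Perron vector $m$,

$$\sup_WD_1\ge\sum_{k=2}^N|a_k-a_{k-1}|. \tag{10}$$

For $0\le\epsilon_k<\frac12\min_jm_j$, set $W_{k,k+1}=\epsilon_k/m_k$ and $W_{k+1,k}=\epsilon_k/m_{k+1}$. Set the other off-diagonal entries to zero, and choose the diagonal to make $W$ stochastic. This matrix has positive diagonal and satisfies $m_jW_{jk}=m_kW_{kj}$.

Let $W^{(k)}$ denote such a matrix with $\epsilon_1,\dots,\epsilon_{k-1}>0$ and the remaining parameters zero. By the second regularity condition, $x_t^1(W^{(k)},x_0)\to a_k$.

Fix $\eta>0$. We choose the parameters and times $0=t_1<t_2<\cdots$ inductively so that

$$\big|x_{t_j}^1(W^{(k)},x_0)-a_j\big|<\eta\qquad\text{for }j=1,\dots,k.$$

This holds for $k=1$. Suppose that it holds for some $k<N$. By continuity, these finitely many strict inequalities persist when $\epsilon_k$ is changed to a small positive number. Convergence for the resulting matrix $W^{(k+1)}$ then provides $t_{k+1}$.

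The matrix $W^{(N)}$ is a network with Perron vector $m$. On it, $D_1\ge\sum_k|a_k-a_{k-1}|-2N\eta$, which proves (10). In each case below, $x_0\in\{0,1\}^N$ with $x_0^1=0$ and $x_0^2=1$, so $\operatorname{osc}(x_0)=1$.

*Statement 1.* If $p\ge1/2$, take $N=2$ and $m=(p,1-p)$. The sum in (10) is $1-p$.

If $p<1/2$, take $m_1=m_2=p$, so that $a_2=1/2$. Append $n$ pairs of agents. Each pair has equal masses and states $0,1$, and multiplies the total mass by $r\doteq(2p)^{-1/n}$. Each pair moves $a_k$ from $1/2$ to $1/(1+r)$ and back. The sum in (10) is

$$\frac12+n\,\frac{r-1}{r+1},$$

which tends to $\frac12+\frac12\ln\frac1{2p}$ as $n\to\infty$.

*Statement 2.* Take $m_k=1/N$, which makes $W$ symmetric, and $x_0=(0,1,0,1,\dots)^\top$. Then $a_k=\frac12$ for even $k$ and $a_k=\frac12-\frac1{2k}$ for odd $k$. We compare (10) with

$$\Phi(1/N)=\frac12+\frac12\sum_{k=3}^N\ln\frac k{k-1}.$$

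For odd $k$ with $3\le k<N$, the terms $k$ and $k+1$ of (10) together fall short by

$$\frac12\ln\frac{k+1}{k-1}-\frac1k\le\frac1{3(k-1)k(k+1)}.$$

These deficits sum to at most $1/36$. If $N$ is odd, the last term falls short by

$$\frac12\ln\frac N{N-1}-\frac1{2N}\le\frac1{4N(N-1)}.$$

The total deficit is zero for $N=2$, at most $\frac1{24}$ for $N=3$, and at most $\frac1{36}+\frac1{80}<\frac1{24}$ for $N\ge4$.

*Statement 3.* Let $\theta\doteq\ln(1/p)/(N-1)$ and $M_k=pe^{(k-1)\theta}$. Then

$$a_k-a_{k-1}=(1-e^{-\theta})(x_0^k-a_{k-1}).$$

Choose each $x_0^k\in\{0,1\}$ at distance at least $1/2$ from $a_{k-1}$. The claim follows from (10) and $1-e^{-\theta}\ge\frac12\min\{1,\theta\}$.

### D. Proof of Theorem 3

We compare the trajectory with the equilibria of the FJ model with constant competition. Let $L\doteq I-W$ and $\delta\doteq\min\{1,c-1\}$. For $\tau>0$, define

$$R_\tau\doteq(I+\tau L)^{-1}=\frac1{1+\tau}\sum_{k\ge0}\Big(\frac\tau{1+\tau}\Big)^kW^k,\qquad B_\tau\doteq R_\tau(I-R_\tau)=-\tau\frac{dR_\tau}{d\tau}.$$

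The vector $R_\tau x_0$ is the equilibrium for $\lambda=1/(1+\tau)$. The matrix $R_\tau$ is stochastic, and it goes from $I$ to $\mathbf 1v^\top$ as $\tau$ goes from $0$ to $\infty$.

*Step 1: Length of the equilibrium path.* The curve $\tau\mapsto e_i^\top R_\tau$ has $\ell_1$ length

$$\Lambda\doteq\int_0^\infty\|e_i^\top B_\tau\|_1\frac{d\tau}\tau.$$

We claim that

$$\Lambda\le2\min\{N-1,\ln(1/v_i)\}. \tag{11}$$

By (5), the ratios $h^j(\tau)\doteq(R_\tau)_{ij}/(R_\tau)_{ii}=\sum_k\ell_k^j\big(\frac\tau{1+\tau}\big)^k$ are nondecreasing in $\tau$. Their sum $H(\tau)$ goes from $1$ to $1/v_i$. The curve is $h/H$, and $\|(h/H)'\|_1\le2H'/H$. Hence $\Lambda\le2\ln(1/v_i)$.

For the other bound, we use the matrix-forest theorem [15, Proposition 1 and Theorem 3′]. For irreducible $W$, it provides numbers $\sigma_0,\dots,\sigma_{N-1}>0$ and stochastic matrices $J_0,\dots,J_{N-1}$ such that

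$$R_\tau=\sum_{k=0}^{N-1}\omega_k(\tau)J_k,\qquad\omega_k(\tau)\doteq\frac{\sigma_k\tau^k}{\sum_l\sigma_l\tau^l}.$$

Each $\ln\omega_k$ is concave in $\ln\tau$, so $\omega_k$ is unimodal and has total variation at most $2$. The functions $\omega_0$ and $\omega_{N-1}$ are monotone and have total variation at most $1$. Hence $\Lambda\le2(N-1)$.

*Step 2: Decomposition of the increments.* Let $F_n\doteq C_n^c-C_{n-1}^c$ for $n\ge1$. The derivative of $3R_\tau^2-2R_\tau^3$ is $-6B_\tau^2/\tau$. This gives the following instance of Calderón's reproducing formula:

$$I-\mathbf 1v^\top=6\int_0^\infty B_\tau^2\,\frac{d\tau}\tau.$$

Multiply by $e_i^\top$ on the left and by $F_n$ on the right. Since $v^\top F_n=0$, we obtain

$$\sum_{n\ge1}\|e_i^\top F_n\|_1\le6\Lambda\,\sup_{\tau>0}\sum_{n\ge1}\|B_\tau F_n\|. \tag{12}$$

By (3), $A_n^cC_n^c-A_{n-1}^cC_{n-1}^c=A_n^{c-1}C_n^{c-1}$. With (1), this becomes

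$$F_n=\frac cn\big(C_n^{c-1}-C_n^c\big). \tag{13}$$

All matrices in (12) and (13) commute with each other.

*Step 3: Terms with $n\le\tau$.* We have $\|I-R_\tau\|\le2$ and $\|R_\tau L\|=\|I-R_\tau\|/\tau\le2/\tau$. By telescoping, $\|R_\tau(W^k-W^l)\|\le2n/\tau$ for $0\le k,l\le n$. Both means in (13) are convex combinations of these powers, so

$$\|B_\tau F_n\|\le\frac cn\cdot2\cdot\frac{2n}\tau=\frac{4c}\tau.$$

These terms contribute at most $4c$ to the last sum in (12).

*Step 4: Terms with $n>\tau$.* For $\alpha\in\{c-1,c\}$ and every integer $K\ge0$, we claim that

$$\|(I-W^K)C_n^\alpha\|\le2c\,(K/n)^\delta. \tag{14}$$

This is immediate for $K=0$ and for $K>n$, so let $1\le K\le n$. Set $q_k\doteq A_{n-k}^{\alpha-1}/A_n^\alpha$ for $0\le k\le n$, and $q_k\doteq0$ otherwise. The left-hand side of (14) is at most $Q\doteq\sum_k|q_k-q_{k-K}|$.

If $\alpha\ge1$, then $q_k$ is nonincreasing on $\{0,\dots,n\}$. Thus

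$$Q=2\sum_{k<K}q_k\le\frac{2K\alpha}{n+\alpha}\le2c\,(K/n)^\delta.$$

If $\alpha<1$, then $\alpha=\delta$ and $q_k$ is nondecreasing on $\{0,\dots,n\}$. Using $1+\alpha/m\ge(1+1/m)^\alpha$,

$$Q=2\sum_{k>n-K}q_k=\frac{2A_{K-1}^\alpha}{A_n^\alpha}=2\prod_{m=K}^n\frac m{m+\alpha}\le2\Big(\frac K{n+1}\Big)^\delta.$$

This proves (14).

Now $R_\tau=\mathbb E[W^K]$ for a geometric random variable $K$ with mean $\tau$. By (14) and Jensen's inequality, $\|(I-R_\tau)C_n^\alpha\|\le2c(\tau/n)^\delta$. Hence (13) gives

$$\sum_{n>\tau}\|B_\tau F_n\|\le4c^2\tau^\delta\sum_{n>\tau}n^{-1-\delta}\le4c^2\Big(1+\frac1\delta\Big)\le\frac{8c^2}\delta.$$

By Steps 3 and 4, the supremum in (12) is at most $12c^2/\delta$. Finally, $F_n\mathbf 1=0$ implies $|e_i^\top F_nx_0|\le\frac12\|e_i^\top F_n\|_1\operatorname{osc}(x_0)$. Combining this with (11) and (12) proves the theorem.

### E. Proof of Proposition 1

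A solution $g$ exists because $v^\top(x_0-x_{\rm ss}\mathbf 1)=0$. Let $q_k\doteq A_{t-k}^{c-1}/A_t^c$ for $0\le k\le t$, and $q_{t+1}\doteq0$. This sequence is nonincreasing, and $q_0=c/(t+c)$. Summation by parts gives

$$x_{t+1}-x_{\rm ss}\mathbf 1=C_t^c(I-W)g=\sum_{k=1}^{t+1}(q_{k-1}-q_k)(g-W^kg).$$

The coefficients are nonnegative and sum to $q_0$, and $\|g-W^kg\|_\infty\le\operatorname{osc}(g)$.

### F. Proof of Proposition 2

*Statement 1.* Take $x_0^j=\cos(2\pi j/N)$, so that $\operatorname{osc}(x_0)\le2$. With $\zeta\doteq1-a+ae^{2\pi\mathrm i/N}$,

$$x_{t+1}^j-x_t^j=\operatorname{Re}\big[(\zeta-1)\zeta^te^{2\pi\mathrm ij/N}\big].$$

For $N\ge3$ and any $\varphi$, the average over $j$ of $|\cos(\varphi+2\pi j/N)|$ is at least the average of its square, which is $1/2$. Also, $|1-\zeta|=2a\sin(\pi/N)$ and $1-|\zeta|\le1-|\zeta|^2=4a(1-a)\sin^2(\pi/N)$. Therefore

$$\frac1N\sum_jD_j\ge\frac{|1-\zeta|}{2(1-|\zeta|)}\ge\frac1{4(1-a)\sin(\pi/N)}\ge\frac N{4\pi}.$$

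*Statement 2.* Let $t_0\ge0$ be the smallest time such that $\lambda_t<1$ for all $t\ge t_0$. Then $x_{t_0}=x_0$. The state $x_{t_0+k}$ is obtained by applying to $x_0$ a polynomial in $W$ of degree $k$, with leading coefficient

$$\pi_k\doteq\prod_{t=t_0}^{t_0+k-1}(1-\lambda_t).$$

Since $\lambda_t\le\beta/t$ for large $t$, there is $\kappa'>0$ such that $\pi_k\ge\kappa'k^{-\beta}$ for all $k\ge1$.

Take $W=S$ and $x_0^1=0$. For $1\le k\le N-1$, the increment $x_{t_0+k}^1-x_{t_0+k-1}^1$ equals $\pi_kx_0^{k+1}$ plus a term that depends only on $x_0^1,\dots,x_0^k$. Choose $x_0^{k+1}\in\{0,1\}$ successively so that this increment has modulus at least $\pi_k/2$. This forces $x_0^2=1$, so $\operatorname{osc}(x_0)=1$. The increments sum in modulus to at least $\frac{\kappa'}2(N-1)^{1-\beta}$. Perturbing $S$ proves the claim with $\kappa=\kappa'/8$.

*Statement 3.* Take $N=2$, $W=S$, and $x_0=(1,-1)^\top$. By (3),

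$$x_{n+1}^1=\frac{(-1)^n\gamma_n}{A_n^c},\qquad\gamma_n\doteq\sum_{k=0}^n(-1)^kA_k^{c-1}.$$

For $c<1$, the terms $A_k^{c-1}$ are positive and decreasing, so $\gamma_n\ge\gamma_1=1-c$. For $c=1$, the sequence $\gamma_n$ alternates between $1$ and $0$. In both cases $A_n^c\le n+1$. Hence, for even $n$, $|x_{n+2}^1-x_{n+1}^1|$ is at least a positive constant times $1/(n+1)$. The partial sums of $D_1$ diverge, and perturbing $S$ gives symmetric networks with arbitrarily large travel.

*Statement 4.* Take $N=2$ and $W=S$, so that $u(z)=1/(1-z^2)$. By (7), the generating function of $G_n^c$ is

$$G(z)=z(1-z)^{-c}(1+z)^{-2}.$$

For $0<z<1$ and $c<2$,

$$\frac{|G(-z)|}{G(z)}=\Big(\frac{1+z}{1-z}\Big)^{2-c}>1.$$

Hence some coefficient $G_n^c$ with $n\ge1$ is negative. By (1),

$$(C_n^c)_{11}-(C_{n-1}^c)_{11}=\frac{s_n^c}{A_n^c}-\frac{s_n^c-s_n^{c-1}}{A_{n-1}^c}=-\frac{G_n^c}{nA_n^c}>0.$$

This inequality persists on a nearby symmetric network. With $x_0=(1,0)^\top$, agent 1 then goes from $1$ to $1/2$ and moves upward at least once. Thus $D_1>1/2=\Phi(1/2)$.
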